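# Correcting Random Errors in a Support Estimate on Arbitrary Design Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse $d$-dimensional signal is observed through noiseless linear measurements, and an estimate of its support is available that misses some true features. For unstructured design matrices, the known efficient methods for retrieving these features need a restricted isometry property or a comparable conditioning assumption. Is such an assumption necessary?

This paper shows that it is not when the misses are random. Suppose that there are at most $m$ true and false features in total, that each true feature is missed independently with probability at most $e/m$, and that the false features do not depend on the misses. Suppose also that $d$ is polynomial in $m$ and that the nonzero magnitudes of the signal are within a constant factor of each other. We give a polynomial-time algorithm that corrects all errors with high probability whenever $e\le m^{1/4-o(1)}$ and any $2m$ columns are linearly independent. The latter is just the condition for $m$-sparse signals to be identifiable. The algorithm tolerates $e\le m^{1/2-o(1)}$ if any $m+e^4m^{o(1)}$ columns are independent.

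The matrix, the support and the signs are otherwise arbitrary, and no condition number enters the guarantee or the number of operations. The assumption on the magnitudes can be replaced by rough magnitude estimates for the reported features.

**Index Terms:** Compressed sensing, error-correction, ill-conditioned designs, Kruskal rank, support recovery.

## I. Introduction

Let $\mathbf x^*\in\mathbb R^d$ be an $m$-sparse signal with support $\mathbf s^*$, observed through $n\le d$ measurements
$$\mathbf y=\Phi\mathbf x^*. \tag{1}$$
Suppose we are also given an estimate $\mathbf s_{\rm in}$ of $\mathbf s^*$ that misses about $e$ true features. For which matrices $\Phi$ can the missed features be retrieved efficiently?

Mehrabi and Tchamkerten [1] asked whether such errors can be corrected when $\Phi$ is not good enough for the algorithm that produced the estimate. Their module, LiRE, corrects $e$ errors if the Restricted Isometry Property (RIP) constant $\delta_{m+e+1}$ is at most of order $1/\sqrt e$. For large $e$ this gives $\delta_m<1/3$, and then Basis Pursuit recovers $\mathbf x^*$ with no estimate at all [2]. Error-correction would matter most on matrices for which no efficient recovery algorithm is known.

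The natural assumption to aim for is identifiability. The *Kruskal rank* of $\Phi$ is the largest $r$ such that any $r$ columns are linearly independent. Every $m$-sparse signal is determined by its measurements exactly when this rank is at least $2m$ [3]. The condition allows small sets of columns to be arbitrarily close to dependent. To our knowledge, the only methods known to work under it alone take time exponential in $e$.

We show that identifiability is enough to correct polynomially many *random* errors. Our algorithm, DeRE (Delayed Release Error-correction), assumes that each true feature is missed independently with probability at most $e/m$ and that the false features do not depend on the misses. For $d=m^{O(1)}$ and signals of bounded dynamic range, the following hold with high probability.

- For every matrix and $e\le m^{1/2-o(1)}$, DeRE finds a set that contains $\mathbf s^*$ and whose columns have rank at most $m+e^4m^{o(1)}$ (Theorem 1).
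- If the Kruskal rank exceeds this bound, the signal is recovered exactly. In particular, Kruskal rank $2m$ suffices for $e\le m^{1/4-o(1)}$ (Corollary 1).
- The bound on the dynamic range is not needed if the estimate comes with rough magnitudes (Corollary 2).

The difficulty with a general matrix is cancellation. Other true features can cancel the contribution of a missed feature, which then has no correlation with the residual. However, they can do so only by being correlated with it. So a missed feature is visible either from the residual or from other true features, and the estimate supplies most of those.

One such observation gives little information, so it must be repeated in a geometry that adapts to earlier findings. That geometry could come to depend on which features are missed. DeRE limits this dependence by withholding part of the estimate from itself and releasing it gradually, at a separate rate for each feature.

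### A. Related works

Besides [1], recovery from a partially known support was studied by Vaswani and Lu [4] and by Friedlander, Mansour, Saab and Yılmaz [5]. These results allow adversarial errors and arbitrary amplitudes, but they rely on RIP conditions.

Without such conditions, finding sparse solutions is NP-hard [6] and hard to approximate [7]. There are Gaussian designs on which every invertibly preconditioned Lasso fails with sublinearly many samples [8]. Under a small-set expansion hypothesis, the dependence of efficient sparse least squares on the restricted condition number cannot be substantially improved [9].

The closest positive result is by Chandrasekaran, Meka and Stavropoulos [10]. For an arbitrary design and a *uniformly random* support, they attain small prediction error in polynomial time. Their sample size is polynomial in the sparsity, in $\log d$, and in the double logarithm of a condition number. In our setting the support may be chosen adversarially together with the matrix, only the error pattern is random, and recovery is exact. Randomly located corruptions were used for distribution-free exact regression in [11]. Randomly erroneous predictions were used to circumvent hardness of approximation in [12].

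Several of our tools are known. The reweighting arguments follow Clarkson [13]. The rescaling in Lemma 1 uses Lewis weights [14] and the iteration of Cohen and Peng [15]; a related rescaling was used for robust subspace recovery in [16]. Exposing randomness in stages is the classical sprinkling method. Charging each item only when it is involved resembles individual privacy accounting [17].

### B. Paper organization

Section II presents DeRE and its guarantees. Section III contains the proofs, and Section IV lists what remains open. The results are asymptotic, with large constants, and no experiments are reported.

### C. Notational conventions

Features are elements of $\{1,\dots,d\}$, and $\phi_j$ is the $j$th column of $\Phi$. For a set $R$ of features, $\Phi_R$ is the corresponding submatrix, and $u^{\perp R}$ is the projection of $u$ onto the orthogonal complement of its column span. Norms are Euclidean. We write $\hat u=u/\|u\|$, with $\hat 0=0$. For weights $w_j$, we write $w(J)=\sum_{j\in J}w_j$.

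The *dynamic range* of $\mathbf x^*$ is the ratio of its largest to its smallest nonzero magnitude. Logarithms are natural unless a base is shown. The letter $e$ always refers to errors, and the exponential function is written $\exp$.

## II. Delayed Release Error-Correction (DeRE)

Fix $\Phi$, $\mathbf x^*$, and a set $\mathbf f$ of false features, disjoint from $\mathbf s^*$, with $|\mathbf s^*|+|\mathbf f|\le m\le d$. The estimate is
$$\mathbf s_{\rm in}=(\mathbf s^*\setminus H)\cup\mathbf f, \tag{2}$$
where each $a\in\mathbf s^*$ belongs to $H$ independently, with an unknown probability $\varepsilon_a\le\varepsilon:=e/m$. Here $e\ge1$ bounds the expected number of misses. A random $\mathbf f$ that is independent of $H$ is covered by conditioning.

Let $D\ge1$ bound the dynamic range of $\mathbf x^*$, and let $d\ge3$. Define
$$\lambda=\log d,\qquad K=\exp\sqrt{\lambda\,\log\lambda\,\log(8D)},$$
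$$\alpha=\frac{5\log\lambda}{\log K},\qquad q=\frac{3e^2K^9}{m},\qquad h=e^2K^{11},\qquad k=K^{12}h^2 .$$
Note that $K=d^{o(1)}$ whenever $\log D=o(\log d/\log\log d)$.

DeRE maintains a set $R\subseteq\mathbf s_{\rm in}$ of released features and a list $L$ of undecided features. Each feature has a level $\theta_j$ and two weights $w_j,v_j$. The algorithm works with linear images $u_j$ of the columns and $z$ of the data. To *project out* some vectors means to replace $z$ and every $u_j$ by their projections onto the orthogonal complement of those vectors.

---

**Algorithm 1: DeRE**

**Input:** $\Phi$, $\mathbf y$, $\mathbf s_{\rm in}$, and the bounds $m,e,D$.

**Initialization:** For $j\in\mathbf s_{\rm in}$, draw independent labels $\xi_j$ uniformly from $[\varepsilon,1]$. Put $\xi_j=0$ for all other $j$. Set $R=\{j:\xi_j\ge q\}$, and let $L$ be its complement. Set $\theta_j=q$ and $w_j=v_j=1$ for all $j$.

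**Procedure:** While the vectors $\phi_j^{\perp R}$, $j\in L$, have rank greater than $Kk$, run the following *phase*.

1. Apply Lemma 1 to these vectors with weights $v_j$. It returns a linear map $A$, a number $t$, and a set $J\subseteq L$. Set $u_j=A\phi_j^{\perp R}$ for all $j$, and $z=A\mathbf y^{\perp R}$.

2. Run $\lceil\log_2(2/t)\rceil$ *rounds*. A round consists of $\lceil2\lambda\rceil$ *steps*, after which $z$ and all $u_j$ are doubled. Each step has four parts.

   **(a) Flatten.** Project out the eigenvectors of $\sum_{j\in J\cap L}w_ju_ju_j^{\mathsf T}$ whose eigenvalues exceed $w(J\cap L)/k$.

   **(b) Release.** For each $j\in L$ with $\|u_j\|\ge d^{-2}$, multiply $\theta_j$ by $\exp(-\|u_j\|^\alpha)$. Let $O=\{b\in L:\xi_b\ge\theta_b\}$.

   **(c) Test.** For each $j\in J\cap L$, compute
   $$\sigma_j=h\,|\langle u_j,\hat z\rangle|+\sum_{b\in O}|\langle u_j,\hat u_b\rangle| .$$
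   If $\sigma_j\ge K^{-4}$, then $j$ *passes* and $w_j$ is multiplied by $K$.

   **(d) Remove.** Remove from $L$ the features in $O$ and those with $\theta_j\le3\varepsilon$. Add to $R$ the removed features that belong to $\mathbf s_{\rm in}$, and project out their vectors. The other removed features are *dropped*.

3. Multiply $v_j$ by $43/42$ for each $j\in J\cap L$.

Give up if $v(L)>d$ at the start of a phase, or if $d$ phases do not suffice.

**Output:** $\mathbf s_{\rm out}=R\cup L$.

---

The first term of $\sigma_j$ is the residual correlation that Orthogonal Matching Pursuit and LiRE also use. The second term detects features whose contribution has been cancelled. Part (a) makes passing rare, which will imply that no feature passes many times. On the other hand, a missed feature is likely to pass many times before its level falls to $3\varepsilon$. So a missed feature is unlikely to be dropped.

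The phases and the weights $v_j$ remove the dependence on conditioning. They ensure that each feature takes part in only polylogarithmically many steps, however many scales the matrix has.

### A. Computational complexity of DeRE

We count operations on real numbers, including powers and exponentials, and charge $O(n^3)$ for an $n\times n$ eigendecomposition. There are at most $d$ phases. Each consists of $O(\lambda^3)$ steps and rescaling iterations, at cost $O(n^2d)$ each. Every released feature costs a further $O(nd)$. The total is $O(n^2d^2\log^3d)$, whatever the entries of $\Phi$.

### B. Sufficient conditions for error-correction

**Theorem 1.** *Let $\Phi\in\mathbb R^{n\times d}$ be any matrix, let $\mathbf x^*$ have dynamic range at most $D$, and let $\mathbf y$ and $\mathbf s_{\rm in}$ follow (1) and (2). Suppose that*
$$K^{10}e^2\le m. \tag{3}$$
*Then, with probability at least $1-1/K$ over the misses and the labels, DeRE outputs a set satisfying*
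$$\mathbf s_{\rm out}\supseteq\mathbf s^*,\qquad \operatorname{rank}\Phi_{\mathbf s_{\rm out}}\le|\mathbf s_{\rm in}|+K^{35}e^4 .$$

Under a Kruskal rank condition, such a set determines the signal.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that the Kruskal rank of $\Phi$ exceeds $m+K^{35}e^4$. Then least squares on $\mathbf s_{\rm out}$ returns $\mathbf x^*$ with probability at least $1-1/K$. In particular, Kruskal rank $2m$ suffices when $K^{35}e^4<m$.*

*Proof.* A set of columns whose rank is below the Kruskal rank is linearly independent. Hence $\mathbf x^*$ is the only solution of (1) supported on $\mathbf s_{\rm out}$. The inequality $K^{35}e^4<m$ implies (3). ∎

Support recovery algorithms usually estimate the coefficients as well. Rough estimates can replace the assumption on the dynamic range.

**Corollary 2.** *Let $G$ be a known finite set of positive numbers. Fix values $g_j\in G$ for $j\in\mathbf s^*\cup\mathbf f$, not depending on the misses, such that $g_a/D\le|x_a^*|\le g_a$ for $a\in\mathbf s^*$. Suppose that $g_j$ is reported for each $j\in\mathbf s_{\rm in}$. Then Theorem 1 and Corollary 1 hold with no further assumption on the dynamic range, with $d$ replaced by $d|G|$ in the parameters and the running time.*

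*Proof.* Apply Theorem 1 to the matrix with columns $g\phi_j$, indexed by pairs $(j,g)$. The signal has coefficient $x_a^*/g_a$ at $(a,g_a)$, so its dynamic range is at most $D$. The estimate is $\{(j,g_j):j\in\mathbf s_{\rm in}\}$. Mapping each output pair $(j,g)$ to $j$ preserves the rank. ∎

For instance, $G$ may consist of polynomially many powers of two, which allows an exponentially large dynamic range.

**Example 1 (Complete cancellation).** Let $n\ge2m$, let $\iota_1,\dots,\iota_m$ be orthonormal, and let $\mathbf 1$ be their sum. For $0<\eta<1$ and $a\le m$, put $\phi_a=\iota_a-(1-\eta)\mathbf 1/m$ and $x_a^*=1$. Take the other columns generic, so that the Kruskal rank is $n$, and let $\mathbf f=\emptyset$. Then $\mathbf y=\eta\mathbf 1$.

For any nonempty missed set $H$, the residual $r=\mathbf y^{\perp\mathbf s_{\rm in}}$ satisfies $\sum_{a\in H}\langle\phi_a,r\rangle=\|r\|^2$. By symmetry,
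$$\langle\phi_a,\hat r\rangle=\|r\|/|H|\le\eta\sqrt m\qquad(a\in H).$$
As $\eta\to0$, the lower restricted isometry bound tends to zero and the residual becomes orthogonal to every missed feature. Corollary 1 nevertheless applies for every $\eta$. Distinct true columns have inner product $-(1-\eta^2)/m$, and the second term of $\sigma_j$ adds up small correlations of this kind.

## III. Analysis

Assume (3) throughout. It gives $K^{10}\le d$, that is, $\lambda\ge100\log\lambda\,\log(8D)$. Since $d\ge3$ and $\log 8>2$, it follows that
$$\lambda\ge200,\qquad K\ge\lambda^{20},\qquad 8D\le K\le d^{1/10},\qquad \alpha\le1 . \tag{4}$$
Also $1/d\le\varepsilon$ and $3\varepsilon<q\le1$.

Let $\mathcal E$ be the event that at most $h$ features of $\mathbf s^*\cup\mathbf f$ belong to the initial list $L$. Lemmas 1–3 are deterministic. The randomness enters in Lemma 4.

**Lemma 1.** *Let $\psi_j$, $j\in L$, be vectors of rank $r\ge1$, with weights $v_j\ge1$ such that $v(L)\le d$. With $O(\lambda\log\lambda)$ matrix inversions and one eigendecomposition, one can compute a linear map $A$ and a number $t\in[\exp(-\lambda^2),1]$ with the following properties. Put $u_j=A\psi_j$ and*
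$$C=\{j\in L:\|u_j\|\ge t\},\qquad J=\{j\in L:\|u_j\|\ge t/d^3\}.$$
*Then $\max_{j\in L}\|u_j\|=1$, $v(J)\le21\,v(C)$, and*
$$\sum_{j\in C}v_j\hat u_j\hat u_j^{\mathsf T}\preceq\frac{8\lambda}{r}\,v(C)\,I. \tag{5}$$

*Proof.* We ignore zero vectors and work in the span of the $\psi_j$, extending $A$ by zero on its orthogonal complement. Let $p=1/\lambda$. For a positive vector $\gamma$, define
$$M(\gamma)=\sum_j\gamma_j\psi_j\psi_j^{\mathsf T},\qquad T(\gamma)_j=v_j\big(\psi_j^{\mathsf T}M(\gamma)^{-1}\psi_j\big)^{p/2-1}.$$
If $\gamma$ and $\gamma'$ agree within a factor $c$ in every coordinate, then $M(\gamma)$ and $M(\gamma')$ agree within a factor $c$ as quadratic forms. Hence $T(\gamma)$ and $T(\gamma')$ agree within a factor $c^{1-p/2}$. So $T$ is a contraction for the distance $\max_j|\log(\gamma_j/\gamma_j')|$, and it has a fixed point $\gamma^*$.

To bound the number of iterations, put $u_j^*=M(\gamma^*)^{-1/2}\psi_j$ and $c_j=v_j\|u_j^*\|^p$. Then $\sum_jc_j\hat u_j^*\hat u_j^{*\mathsf T}=I$, so $c_j\le1$ and $\|u_j^*\|\le1$. The terms with $c_j<1/(2d)$ sum to at most $I/2$, and the other terms have $\|u_j^*\|\ge(2d^2)^{-\lambda}$. Therefore
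$$\tfrac12(2d^2)^{-2\lambda}I\preceq\sum_ju_j^*u_j^{*\mathsf T}\preceq dI .$$
Thus $M(1,\dots,1)$ and $M(\gamma^*)$ agree within a factor $\exp(O(\lambda^2))$, and $T(1,\dots,1)$ is at distance $O(\lambda^2)$ from $\gamma^*$. After $O(\lambda\log\lambda)$ iterations we reach a vector $\gamma$ that agrees with $T(\gamma)$ within a factor $2$.

For $u_j=M(\gamma)^{-1/2}\psi_j$, the matrix $\sum_jv_j\|u_j\|^p\hat u_j\hat u_j^{\mathsf T}$ lies between $I/2$ and $2I$. Its trace is at least $r/2$, so
$$\sum_jv_j\|u_j\|^p\hat u_j\hat u_j^{\mathsf T}\preceq\frac4r\Big(\sum_jv_j\|u_j\|^p\Big)I. \tag{6}$$
This inequality is unchanged by a common rescaling of the $u_j$. Let $A$ be the multiple of $M(\gamma)^{-1/2}$ for which $\max_j\|u_j\|=1$.

Choose $t\in(0,1]$ to maximize $t^p\,v(\{j:\|u_j\|\ge t\})$. The maximum is attained at one of the norms; call its value $\beta=t^pv(C)$. Since $1\le\beta\le t^pd$, we have $t\ge\exp(-\lambda^2)$. Maximality gives $v(J)\le d^{3p}v(C)\le21\,v(C)$. It also gives
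$$\sum_jv_j\|u_j\|^p=\int_0^1v(\{j:\|u_j\|^p\ge s\})\,ds\le\int_0^1\min\{d,\beta/s\}\,ds\le(1+\lambda)\beta .$$
Substitute this into (6), keep only the terms $j\in C$ on the left, and divide by $t^p$. This yields (5). ∎

**Lemma 2.** *During a phase, $\|u_j\|\le1$ for all $j\in L$, and $\|u_j\|<d^{-2}$ for all $j\in L\setminus J$. A phase has at most $4\lambda^3$ steps. On $\mathcal E$, DeRE does not give up, and each feature belongs to $J\cap L$ in at most $\lambda^5$ steps of the whole run.*

*Proof.* Norms do not increase within a round. Suppose that $j$ is in $L$ just before a doubling, with $\|u_j\|>1/2$. Then each of the $\lceil2\lambda\rceil$ steps of that round multiplied $\theta_j$ by at most $\exp(-1/2)$. So $\theta_j\le1/d\le3\varepsilon$, and $j$ would have been removed. Hence all norms in $L$ are at most $1$ after each doubling.

The total scaling in a phase lies in $[2/t,4/t)$. Features of $L\setminus J$ therefore have norm below $4/d^3<d^{-2}$ throughout. The number of steps is at most $(\lambda^2/\log2+2)(2\lambda+1)\le4\lambda^3$.

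Now assume $\mathcal E$, and consider a phase that starts with $v(L)\le d$. Each subspace that is projected out is orthogonal to the previous ones. Let $V$ be their sum and $P_V$ the projection onto it. The matrix in (a) has trace at most $w(J\cap L)$, so (a) removes at most $k$ dimensions per step. Part (d) removes at most $h$ dimensions in total. Thus $\dim V\le5\lambda^3k$.

Let $u_j^0$ be the vectors at the start of the phase, and let $C$ be as in Lemma 1. If $j\in C$ is still in $L$ at the end, then $(2/t)\|(I-P_V)u_j^0\|\le1$. Since $\|u_j^0\|\ge t$, this implies $\|P_V\hat u_j^0\|^2\ge3/4$. By (5) and $r>Kk$, such features have total $v$-weight at most
$$\frac43\cdot\frac{8\lambda\cdot5\lambda^3k}{Kk}\,v(C)\le\frac12\,v(C).$$
So the phase removes weight at least $v(C)/2>0$ from $L$. The final update adds at most $v(J)/42\le v(C)/2$.

By induction, $v(L)\le d$ at the start and end of every phase, and every phase removes a feature. Hence DeRE does not give up. A feature of $J$ that survives a phase has $v_j$ multiplied by $43/42$. So it belongs to $J$ in at most $1+\lambda/\log(43/42)\le44\lambda$ phases, which contain at most $176\lambda^4\le\lambda^5$ steps. ∎

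**Lemma 3.** *On $\mathcal E$, the number $N_j$ of tests that feature $j$ passes satisfies $\lambda^{N_j}\le K$.*

*Proof.* After (a), we have $\sum_{j\in J\cap L}w_j\langle u_j,g\rangle^2\le w(J\cap L)/k$ for every unit vector $g$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in J\cap L}w_j|\langle u_j,g\rangle|\le\frac{w(J\cap L)}{\sqrt k}.$$
On $\mathcal E$ we have $|O|\le h$. Since $\sqrt k=K^6h$, it follows that $\sum_{j\in J\cap L}w_j\sigma_j\le2K^{-6}w(J\cap L)$. The features that pass therefore have weight at most $2K^{-2}w(J\cap L)$. So the step increases the total weight by at most $(2/K)\,w(J\cap L)$.

Let $W$ be the sum of the final weights of all $d$ features. Weights never decrease, and each feature is in $J\cap L$ in at most $\lambda^5$ steps. Summing over the steps gives
$$W\le d+\frac{2\lambda^5}{K}\,W,$$
so $W\le2d$ by (4). Thus $N_j\le2\lambda/\log K$. The claim follows because $2\lambda\log\lambda\le(\log K)^2$. ∎

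After drawing the labels, DeRE accesses $\mathbf s_{\rm in}$ in only two ways. It asks whether $\xi_j\ge\theta_j$, and, when $j$ leaves $L$, it asks whether $\xi_j>0$. Call the answers so far the *history*. Since $\Phi$, $\mathbf x^*$ and $\mathbf f$ are fixed, the history determines $L$, $R$, and all levels, weights and vectors. The initial answers determine whether $\mathcal E$ holds.

**Lemma 4.** *We have $\mathbb P(\mathcal E)\ge1-3K^{-2}$. Condition on any history up to the start of part (b) of a step, and on the event that a given $a\in\mathbf s^*\cap L$ is missed. Then the events $\{b\in O\}$, for $b\in\mathbf s^*\cap L$ with $b\ne a$, are independent. If $\|u_b\|\ge d^{-2}$, then $b\in O$ with probability at least $1-\exp(-\|u_b\|^\alpha)$.*

*Proof.* The labels $\xi_b$, $b\in\mathbf s^*\cup\mathbf f$, are independent. Put $\varepsilon_b=0$ for $b\in\mathbf f$. For $\theta\in[\varepsilon,1]$,
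$$F_b(\theta):=\mathbb P(\xi_b<\theta)=\frac{(1-\varepsilon_b)\theta-(\varepsilon-\varepsilon_b)}{1-\varepsilon}.$$
Hence $F_b(\theta)/\theta$ is nondecreasing and at most $1$. The expected number of these features in the initial list is at most $mq=3hK^{-2}$. Markov's inequality gives the first claim.

A given history occurs exactly when each label satisfies a condition involving that label alone. For a feature $b$ still in $L$, the condition is $\xi_b<\theta_b$. The labels therefore remain independent given the history, and also given the further condition $\xi_a=0$.

Let $\theta_b'=\theta_b\exp(-\|u_b\|^\alpha)$ be the new level. Since $\theta_b>3\varepsilon$ and $\|u_b\|\le1$, we have $\theta_b'\ge\varepsilon$. The conditional probability that $b\notin O$ is thus $F_b(\theta_b')/F_b(\theta_b)\le\theta_b'/\theta_b$. ∎

The next proposition is the main step. It says that a missed feature passes at almost the rate at which its own level falls, however the other features are placed.

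**Proposition 1.** *Consider a history up to the start of part (b) of a step, in which $\mathcal E$ holds and no true feature has been dropped. Let $a\in\mathbf s^*\cap L$ satisfy $\|u_a\|\ge1/K$. Conditionally on this history and on $a$ being missed,*
$$\mathbb P(a\text{ does not pass})\le\exp\big(-\rho\|u_a\|^\alpha\big),\qquad \rho:=(8D)^{-\alpha}.$$

*Proof.* Rescaling $\mathbf y$ does not change the decisions of DeRE, so assume $1/D\le|x_b^*|\le1$ on $\mathbf s^*$. Let $U=\mathbf s^*\cap L$. All other true features are in $R$, and their vectors are zero. Hence
$$z=\sum_{b\in U}x_b^*u_b,\qquad\|z\|\le|U|\le h.$$
By Lemma 2, $a\in J$, so $a$ is tested. Put
$$\nu_b=\|u_b\|,\qquad c_b=|\langle\hat u_a,\hat u_b\rangle|,\qquad\mu=\frac{\nu_a}{8D}.$$
By (4), $\mu\ge K^{-2}\ge1/d$ and $\nu_a\mu/10\ge K^{-4}$. Therefore $a$ passes if either
$$|\langle\hat u_a,z\rangle|\ge\mu\qquad\text{or}\qquad\sum_{b\in O}c_b\ge\mu/10. \tag{7}$$

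If the first inequality holds, there is nothing to prove. Otherwise, since $|x_a^*|\nu_a\ge8\mu$, the triangle inequality gives
$$\sum_{b\in U\setminus\{a\}}\nu_bc_b\ge7\mu .$$
Features with $\nu_b<d^{-2}$ contribute at most $1/d\le\mu$ to this sum. Call each remaining $b\in U\setminus\{a\}$ *strong* if $c_b\ge\mu/10$, and *weak* otherwise. There are two cases.

**Case 1: the strong features satisfy $\sum\nu_b\ge\mu$.** If any of them is in $O$, then $a$ passes by (7). The function $s\mapsto s^\alpha$ is subadditive. So by Lemma 4, the probability that none of them is in $O$ is at most
$$\exp\Big(-\sum_{b\text{ strong}}\nu_b^\alpha\Big)\le\exp(-\mu^\alpha)=\exp(-\rho\nu_a^\alpha).$$

**Case 2: the strong features satisfy $\sum\nu_b<\mu$.** Then the weak features satisfy $\sum\nu_bc_b\ge5\mu$. Let $X$ be the sum of $c_b$ over the weak features in $O$. By Lemma 4, these features belong to $O$ independently, with probabilities at least $\nu_b^\alpha/2\ge\nu_b/2$. Hence
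$$\mathbb EX\ge\frac{5\mu}2,\qquad\operatorname{Var}X\le\frac{\mu}{10}\,\mathbb EX.$$
By Chebyshev's inequality,
$$\mathbb P\big(X<\tfrac12\mathbb EX\big)\le\frac{4\mu}{10\,\mathbb EX}\le0.16<\exp(-1)\le\exp(-\rho\nu_a^\alpha).$$
Outside this event $X\ge\mu$, and $a$ passes by (7). ∎

*Proof of Theorem 1.* On $\mathcal E$, DeRE does not give up, by Lemma 2. The stopping rule then gives
$$\operatorname{rank}\Phi_{\mathbf s_{\rm out}}\le|R|+Kk\le|\mathbf s_{\rm in}|+K^{35}e^4.$$
A true feature is absent from the output only if it was missed and then dropped. It remains to bound the probability of this.

Fix $a\in\mathbf s^*$. Condition on $a$ being missed and on initial answers for which $\mathcal E$ holds. Follow the run until the end of the first step in which a true feature is dropped, or until termination if there is no such step. Call a step *counted* if, at the start of part (b), $a\in L$ and $\|u_a\|\ge1/K$.

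Let $Y$ be the sum of $\|u_a\|^\alpha$ over the counted steps so far, and let $N$ be the number of those steps in which $a$ passed. Define
$$Z=\exp(\kappa Y)\,\lambda^{-N},\qquad\kappa=\rho\,(1-2/\lambda).$$
In a counted step, put $s=\rho\|u_a\|^\alpha\le1$. By Proposition 1, the conditional mean of the factor by which $\lambda^{-N}$ changes is at most
$$\exp(-s)+\frac{1-\exp(-s)}{\lambda}=\exp(-s)\Big(1+\frac{\exp(s)-1}{\lambda}\Big)\le\exp\big(-s(1-2/\lambda)\big).$$
The last expression equals $\exp(-\kappa\|u_a\|^\alpha)$. So $Z$ is a nonnegative supermartingale that starts at $1$ and runs for a bounded number of steps.

Suppose that $a$ is dropped in the last step followed. Its level has then fallen from $q$ to at most $3\varepsilon$, so $\log\theta_a$ has decreased by at least
$$\Lambda:=\log\frac{q}{3\varepsilon}=\log(eK^9)\le\lambda .$$
By Lemma 2, the level of $a$ changes in at most $\lambda^5$ steps. Each uncounted step lowers $\log\theta_a$ by at most $K^{-\alpha}=\lambda^{-5}$. Therefore $Y\ge\Lambda-1$.

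From the definitions of $\alpha$ and $K$,
$$\rho\ge1-\alpha\log(8D)=1-\frac{5\log K}{\lambda},\qquad\text{so}\qquad\kappa\ge1-\frac{6\log K}{\lambda}>0.$$
Hence $\kappa Y\ge\Lambda-1-6\log K$. Lemma 3 gives $\lambda^{-N}\ge1/K$, so the final value of $Z$ satisfies
$$Z\ge\exp(\Lambda-1)\,K^{-7}\ge\frac{eK^2}{3}.$$
By Markov's inequality, this has conditional probability at most $3/(eK^2)$.

If any true feature is dropped, then some missed feature is dropped in the first step where this happens. Summing over $a$ and using $\sum_a\varepsilon_a\le e$, we obtain
$$\mathbb P(\mathcal E\text{ holds and a true feature is dropped})\le\sum_{a\in\mathbf s^*}\varepsilon_a\,\frac{3}{eK^2}\le\frac3{K^2}.$$
With Lemma 4, the total failure probability is at most $6/K^2\le1/K$. ∎

## IV. Concluding Remarks

For signals of bounded dynamic range and $d=m^{O(1)}$, polynomially many random errors in a support estimate can be corrected in polynomial time on every matrix that makes $m$-sparse signals identifiable. Several questions remain.

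- The analysis stops near $e=\sqrt m$. If the true features cancel in pairs, about $e^2/m$ pairs are missed entirely, and released features need not say anything about them. Searching over small groups might extend the range, but we do not prove this.
- The term $e^4$ arises because about $e^2$ features are withheld, and detecting a cancellation spread over all of them costs the square of that number. We do not know whether this is necessary.
- Independence of the misses is essential to the proof. The errors of a specific algorithm need not satisfy it. We prove neither a guarantee nor a hardness result for adversarial misses.
- Signals of large dynamic range without magnitude estimates are not covered, and neither are noisy measurements.
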